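# THE PÓLYA URN SURVIVES DISTRIBUTION SHIFT: EXACT FALSE COVERAGE PROPORTION CONTROL WITHOUT A TEST WEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under exchangeability, the False Coverage Proportion (FCP) of Conformal Prediction (CP) follows the law of a Pólya urn, so it can be controlled without concentration inequalities. This law has had no counterpart under distribution shift, where FCP guarantees rely on bounded weights or on asymptotics. In this work, we prove that the urn survives. After weights below one are randomly rounded, the calibration weights lying below a given test order statistic follow exactly a mixture of Pólya laws, in which a point of weight $w$ counts as a geometric number of points with mean $w$. The mixture is unknown, but one explicit threshold is calibrated for all its components. This threshold controls the FCP at the nominal confidence level for all calibration and test sizes, and it reduces to the exchangeable rule when there is no shift. It needs correctly scaled calibration weights, but no test weight, no upper bound and no higher moment. The weights may be noisy, and every calibration point may have its own distribution. We also bound the conservativeness of the rule in finite samples and prove its asymptotic optimality for inverse-probability weights.

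## 1 INTRODUCTION

Conformal Prediction (CP) (Vovk et al., 2005) builds prediction sets by thresholding a nonconformity score. When one calibration sample serves a whole batch of test points, the relevant error is the False Coverage Proportion (FCP), the fraction of the batch left uncovered. For exchangeable data, its law is that of a Pólya urn (Gazin et al., 2024; Marques F., 2025). The sharpest available FCP procedures rest on this fact (Blain et al., 2025; Song et al., 2026).

Under Distribution Shift, Weighted CP (Tibshirani et al., 2019) restores marginal coverage, provided that the weight of each test point can be evaluated. Much less is known about the FCP. Gazin (2024) obtains its Gaussian limit and remarks that the link with Pólya urns has no direct extension. Anonymous (2027), the starting point of this work, gives finite-sample bounds for a threshold shared by all test points. Those bounds grow linearly with the largest possible weight and give up the marginal guarantee. Drifting distributions are left open.

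One may therefore ask whether the exact theory is a privilege of exchangeability. We show that it is not.

**Contribution.** We find the form that the Pólya law takes under shift, and we use it to select a threshold that meets a prescribed FCP target. The paper is organized as follows:

1. In Section 3, we show that no constant test weight makes Weighted CP valid for all shifts and sample sizes.
2. In Section 4, we state the Pólya representation. We deduce FCP control for arbitrary weights and drifting calibration data, together with a bound on its conservativeness.
3. In Section 5, we give an $O(n^2)$ algorithm, a variant for bounded weights, and a guarantee that is uniform over FCP targets.
4. In Section 6, we compute the asymptotic safety margin of the rule and prove a matching lower bound for inverse-probability weights.

Section 2 fixes the setting. Appendix A discusses earlier work, and Appendix B contains the proofs.

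## 2 PRELIMINARIES

**False Coverage Proportion (FCP).** We condition on the training data, so the score function is fixed. We observe calibration scores $S_1,\dots,S_n\in\mathbb R$ with weights $W_1,\dots,W_n\in[0,\infty)$. The test scores $T_1,\dots,T_m$ are unobserved. A threshold $q$ defines the prediction sets $\{y:s(x,y)\le q\}$, and

$$\mathrm{FCP}(q):=\frac1m\sum_{l\in[m]}\mathbf 1\{T_l>q\}.$$

Fix a target $\beta\in[0,1)$ and a failure probability $\delta\in(0,1)$. We seek a threshold $\hat q$ with

$$\mathbb P\big(\mathrm{FCP}(\hat q)>\beta\big)\le\delta. \tag{1}$$

Put $j:=m-\lfloor m\beta\rfloor$, and let $T_{(j)}$ be the $j$-th smallest test score. Then $\mathrm{FCP}(q)>\beta$ if and only if $q<T_{(j)}$.

**The Exchangeable Law.** For exchangeable scores without ties, the number $R$ of calibration scores below $T_{(j)}$ has the Pólya, or beta-binomial, law

$$\rho(r)=\binom{r+j-1}{r}\binom{n-r+m-j}{n-r}\Big/\binom{n+m}{n},\qquad 0\le r\le n. \tag{2}$$

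The ratio $\rho(r+1)/\rho(r)=\frac{r+j}{r+1}\cdot\frac{n-r}{n-r+m-j}$ is nonincreasing, so $\rho$ is log-concave. The $h$-th smallest calibration score satisfies equation 1 exactly when $\mathbb P(h\le R)\le\delta$. From now on, $R$ always has law $\rho$.

**Distribution Shift.** Our main validity result needs only the following assumption.

**Assumption 2.1.** *The pairs $(S_i,W_i)$ are independent, but not necessarily identically distributed. The test scores are i.i.d. with CDF $F$ and are independent of these pairs. For all $i\in[n]$ and $s\in\mathbb R$,*

$$\mathbb E\big[W_i\mathbf 1\{S_i\le s\}\big]\le F(s). \tag{3}$$

For identities and two-sided statements, we add a second assumption.

**Assumption 2.2.** *Equality holds in equation 3, and $F$ is continuous.*

**Discussion of Assumptions 2.1 and 2.2.** Equality in equation 3 is the score-transport condition of Anonymous (2027, Assumption 5.2), with weights scaled to have mean one. Assumption 2.1 covers the following situations.

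- *Covariate, label or joint shift, and drift.* Observation $i$ has law $P_i$, and $W_i$ is the value of $dP_{\rm test}/dP_i$ at that observation. Without absolute continuity, one uses the density of the absolutely continuous part.
- *Latent shift.* The likelihood ratio may involve variables that are recorded only during calibration, such as a whole trajectory.
- *Missing labels.* A unit from the test population is labeled with probability $\pi_i$. Its weight is $1/\pi_i$ if it is labeled and $0$ otherwise.
- *Noisy weights.* The weights may be independent, unbiased or downward-biased estimates. For example, if $w$ is only proportional to the covariate likelihood ratio, take $W_i=w(X_i)/w(X_i')$, where the $X_i'$ are additional independent target covariates.

## 3 LIMITATIONS OF A FIXED TEST WEIGHT

Weighted CP with a fixed test weight $w_\infty>0$ uses the $(1-\alpha)$-quantile of the distribution proportional to $\sum_iW_i\delta_{S_i}+w_\infty\delta_{\infty}$. Without a bound on the weights, this rule can fail almost completely.

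**Proposition 3.1.** *Suppose that $a:=w_\infty(1-\alpha)/(n\alpha)<1$. The infimum of the marginal coverage of this rule, over covariate shifts with oracle weights, is at most $a$.*

*Proof.* Let $X\in\{0,1\}$, with $P_{\rm cal}(X=1)=\eta$ and $P_{\rm test}(X=1)=1-a$. Let the score be uniform on $[X,X+1]$. With probability at least $1-n\eta$, every calibration point has $X=0$ and weight $a/(1-\eta)\ge a$. The mass at infinity is then at most $\alpha$, so the threshold is at most $1$. The coverage is therefore at most $a+n\eta$. Let $\eta\to0$. □

For $w_\infty=1$ and $n=1000$, a nominal 90% set can thus cover less than 1% of the time. In this example, the only sign of trouble is that the observed weights are small, and self-normalization discards that sign. Our rule keeps the scale of the weights.

## 4 MAIN THEORETICAL GUARANTEES

**Notation.** We first round the small weights, independently across $i$:

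$$V_i:=W_i\ \text{ if }W_i\ge1,\qquad V_i\sim\mathrm{Bernoulli}(W_i)\ \text{ if }W_i<1 .$$

Rounding leaves the left side of equation 3 unchanged, and it does not affect inverse-probability weights. Appendix C shows that it cannot simply be omitted.

For $v\ge1$, let $G(v)$ be geometric on $\{1,2,\dots\}$ with mean $v$, and let $G(0):=0$. For a finite multiset of such numbers, define

$$K(v_1,\dots,v_l):=\mathbb P\big(G(v_1)+\dots+G(v_l)\le R\big), \tag{4}$$

where all variables are independent. Thus $K(\emptyset)=1$, and adding an element cannot increase $K$. Our threshold is

$$\hat q:=\inf\big\{s\in\mathbb R:\ K(V_i:S_i\le s)\le\delta\big\},\qquad\inf\emptyset:=\infty. \tag{5}$$

In words, each calibration point is replaced by a geometric number of copies, and the exchangeable failure probability is averaged over the copies. When $W_i\equiv1$, this is the exchangeable rule.

Finally, define the multiset

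$$\mathcal V:=\{V_i:\ V_i>0,\ S_i<T_{(j)}\}.$$

By monotonicity of $K$,

$$\mathrm{FCP}(\hat q)>\beta\iff K(\mathcal V)\le\delta. \tag{6}$$

**Main Results.** Without shift, $\mathcal V$ consists of $R$ ones. The first theorem describes it under shift.

**Theorem 4.1 (Pólya representation).** *Under Assumptions 2.1 and 2.2, there exist a random vector $A\in[1,\infty)^n$ and a random integer $L\in\{0,\dots,n\}$ such that*

$$\mathcal V\overset{d}{=}\{A_1,\dots,A_L\}\qquad\text{and}\qquad\mathbb P(L\ge l\mid A)=K(A_1,\dots,A_l),\quad 0\le l\le n.$$

*If all $W_i\le b$ almost surely, then all $A_l\le b$ almost surely.*

The proof is given in Appendix B.1–B.4. The law of $A$ depends on $j$ and on the unknown distributions, whereas the law of $L$ given $A$ does not depend on those distributions. A rule calibrated for every value of $A$ is therefore valid for every shift.

**Theorem 4.2 (FCP control).** *Under Assumption 2.1, for all $n,m\ge1$, $\beta\in[0,1)$ and $\delta\in(0,1)$,*

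$$\mathbb P\big(\mathrm{FCP}(\hat q)\le\beta\big)\ge1-\delta.$$

The proof is given in Appendix B.4. No constant is lost, and $\delta$ is not divided between the two samples. The next theorem bounds the part of $\delta$ that goes unused.

**Theorem 4.3 (Sharpness).** *Under Assumptions 2.1 and 2.2, for every $b\ge1$,*

$$0\le\delta-\mathbb P\big(\mathrm{FCP}(\hat q)>\beta\big)\le\|\rho\|_\infty\Big(b+\frac{n+m}{n+j-1}\sum_{i\in[n]}\mathbb E\big[W_i\mathbf 1\{W_i>b\}\big]\Big).$$

The proof is given in Appendix B.5. Here $\|\rho\|_\infty=\max_r\rho(r)$ is the discretization error already present under exchangeability. Weights bounded by $b$ multiply it by at most $b$, and the rule does not need to know $b$.

For a single test point, $R$ is uniform on $\{0,\dots,n\}$. Taking $m=1$, $\beta=0$ and $\delta=\alpha$ gives the following.

**Corollary 4.4 (Marginal coverage).** *Let $\hat q$ be the smallest $s$ such that*

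$$\mathbb E_G\min\Big\{\sum_{i:S_i\le s}G(V_i),\ n+1\Big\}\ge(1-\alpha)(n+1),$$

*where only the geometric variables are averaged, and let $\hat q=\infty$ if there is no such $s$. Under Assumption 2.1, $\mathbb P(T_1\le\hat q)\ge1-\alpha$. If Assumption 2.2 also holds, then for every $b\ge1$,*

$$\mathbb P(T_1\le\hat q)\le1-\alpha+\frac b{n+1}+\frac1n\sum_{i\in[n]}\mathbb E\big[W_i\mathbf 1\{W_i>b\}\big].$$

## 5 PRACTICAL COMPUTATION AND FURTHER GUARANTEES

### 5.1 Computing the Threshold

Algorithm 1 evaluates equation 5 in $O(n^2)$ operations, with or without drift. It does not simulate the geometric variables.

> **Algorithm 1** Computation of $\hat q$
>
> 1. Round the weights, drop the points with $V_i=0$, and sort the others by score.
> 2. Set $P_0(x)=\mathbf 1\{x=0\}$ for $0\le x\le n$.
> 3. For the $l$-th point, with rounded weight $v$, set $P_l(0)=0$ and $P_l(x)=v^{-1}P_{l-1}(x-1)+(1-v^{-1})P_l(x-1)$ for $x\in[n]$.
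> 4. Return the score of the first point with $\sum_xP_l(x)\,\mathbb P(R\ge x)\le\delta$, or $\infty$ if there is none.

### 5.2 Bounded Weights

When a bound $w_\infty$ on the weights is known, one can count from the top instead. Define

$$\bar K(v_1,\dots,v_l):=\mathbb P\Big(G(w_\infty)+\sum_{k\le l}G(v_k)>n-R\Big),\qquad\bar q:=\inf\{s:\bar K(V_i:S_i>s)\le\delta\}.$$

**Corollary 5.1.** *If Assumptions 2.1 and 2.2 hold and all $W_i\le w_\infty$, then $\bar q$ satisfies equation 1.*

### 5.3 Uniformity over Targets

Theorem 4.1 concerns one target $\beta$. For all targets at once, any exchangeable envelope can be transferred, at the cost of dividing $\delta$.

Let $R_j$ be the exchangeable rank of Section 2, now considered jointly over $j\in[m]$. Choose integers $r_j$ with $\mathbb P(\exists j:R_j\ge r_j)\le\delta_1$. Fix $\theta>0$ and $\delta_2\in(0,1)$, and set

$$q_j:=\inf\Big\{s:\sum_{i:S_i\le s}\log(1+\theta V_i)\ge(r_j-1)\log(1+\theta)+\log(1/\delta_2)\Big\}.$$

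**Proposition 5.2.** *Under Assumption 2.1,*

$$\mathbb P\big(\forall\beta\in[0,1),\ \mathrm{FCP}(q_{m-\lfloor m\beta\rfloor})\le\beta\big)\ge1-\delta_1-\delta_2.$$

The proofs of Corollary 5.1 and Proposition 5.2 are given in Appendix B.6.

## 6 ASYMPTOTIC STUDY

**Setup.** Suppose that Assumptions 2.1 and 2.2 hold, and that the calibration pairs are i.i.d. copies of $(S,W)$ with $\mathbb EW^2<\infty$. Fix $\beta\in(0,1)$ and $\delta\le1/2$. Let $n\to\infty$ with $n/m\to\gamma\in[0,\infty)$. Write $t:=1-\beta$, $z:=\Phi^{-1}(1-\delta)$, and

$$\kappa:=\mathbb E\big[W(W-1)_+\mathbf 1\{F(S)\le t\}\big],\qquad\sigma^2:=t(1-t)+\kappa,\qquad\varsigma^2:=\sigma^2+\gamma t(1-t).$$

The excess coverage $F(\hat q)-t$ is the safety margin that the rule pays for its guarantee.

**Theorem 6.1 (Safety margin).** *We have $\sqrt n\,(F(\hat q)-t)\Rightarrow\mathcal N(z\varsigma,\sigma^2)$. If $W\le w_\infty$, the same holds for $\bar q$, with $\mathbf 1\{F(S)>t\}$ in the definition of $\kappa$.*

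**Theorem 6.2 (Optimality).** *Suppose in addition that $W\in\{0\}\cup[1,\infty)$. Let $\tilde q_n$ be possibly randomized functions of the calibration pairs that satisfy equation 1 in every i.i.d. model obeying Assumptions 2.1 and 2.2. If $\sqrt n\,(F(\tilde q_n)-t)\Rightarrow\mathcal N(\mu,v^2)$ in the given model, with $v>0$, then $\mu\ge z\varsigma$ and $v\ge\sigma$.*

The proofs are given in Appendix B.7 and B.8.

**Discussion.** For weights bounded by $\varepsilon_w$, the margin of Anonymous (2027) is, to first order, at least

$$\sqrt{\tfrac12\log(1/\delta)}\,\big(\varepsilon_w/\sqrt n+1/\sqrt m\big).$$

Our mean margin is $z\sqrt{\sigma^2/n+t(1-t)/m}$ to first order. It is never larger, because $\sigma^2\le t(\varepsilon_w-t)\le\varepsilon_w^2/4$ and $z\le\sqrt{2\log(1/\delta)}$.

For example, take $\varepsilon_w=10$, $n=10^4$, $m=500$ and $\beta=\delta=0.1$. The earlier margin exceeds $0.15$, which forces trivial prediction sets. Our expression is at most $0.041$.

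Theorem 6.1 also shows what a known bound buys. For $\hat q$, the term $\kappa$ is an integral over the covered region. For $\bar q$, it is an integral over the uncovered region, which is usually much smaller.

## 7 CONCLUSION

The Pólya law of the FCP extends, as an exact mixture identity, to weighted samples with arbitrary shift and calibration drift. It yields a single threshold with the nominal guarantee, computed without any test weight. Our results require independent observations and weights satisfying equation 3, which fitted likelihood ratios need not do. Two questions remain open: an exact version of Proposition 5.2, and an asymptotically optimal rule when some weights lie in $(0,1)$.

## A BACKGROUND

**Related work on coverage under shift.** Park et al. (2022) and Lee et al. (2024) recover exchangeability by rejection sampling. This needs a bound $\varepsilon_w$ and keeps about $n/\varepsilon_w$ points. Pournaderi & Xiang (2024) and Pournaderi (2026a) bound training-conditional coverage by concentration inequalities, the latter at the scale of the $\chi^2$-divergence. Pournaderi (2026b) derives process limits and asymptotically exact corrections, and Wang & Goel (2026) handle unbounded weights by clipping.

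For heterogeneous calibration data, the general weights of Tibshirani et al. (2019) are ratios of permanents. Plassier et al. (2024) give a tractable method whose coverage bound carries an error term. Feldman & Romano (2024) obtain marginal coverage with an unobserved test weight by replacing it with a quantile of weights observed in the target population. Snell & Griffiths (2025) and Lou & Luo (2026) calibrate through Dirichlet posteriors, and Appendix C relates $K$ to such a posterior.

**Comparison with Vlassis & Thomas (2026).** The closest mathematical precedent is their proof of the conjecture of Gaffke (2005). They show that $\mathbb P_D(\sum_iX_iD_i\le1)$ is a valid p-value for independent $X_1,\dots,X_n\ge0$ with means at most one. Here $D$ is uniform on the simplex with $n+1$ coordinates. Their theorem covers the limit $m=\infty$ of our validity statement, where the relevant test quantile is deterministic. The idea of comparing a product measure with a mixture of calibrated chains, built by inserting one coordinate at a time, is theirs. Lemma B.3 adapts it to a random horizon.

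For finite $m$, the variables $V_i\mathbf 1\{S_i<T_{(j)}\}$ are dependent, and their conditional mean is random. Moreover, the number of points below $T_{(j)}$ depends on the locations of the points, and hence on their weights. Lemma B.2 removes this last dependence by reservoir sampling (see Vitter, 1985).

The rounding of small weights is the rejection control of Liu et al. (1998). Proposition 5.2 uses a standard betting martingale (Waudby-Smith & Ramdas, 2024).

## B THEORETICAL PROOFS

The proof of Theorem 4.1 has three steps. We realize the weighted sample as a thinned sample from the test distribution. We then make the number of points below $T_{(j)}$ independent of their weights. Finally, we show that thinning preserves mixtures of the laws in Theorem 4.1.

### B.1 A Weighted Sample Is a Thinned Sample

**Lemma B.1.** *Under Assumption 2.1, the test scores and the pairs $(S_i,V_i)$ with $V_i>0$ can be realized together with variables $U_1,\dots,U_{n+m}$, $\pi_i\in(0,1]$ and $B_i\in\{0,1\}$, $i\in[n]$, so that the following hold.*

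*(a) The $U_k$ are uniform on $(0,1)$. The triples $(U_i,\pi_i,B_i)$ and the variables $U_{n+1},\dots,U_{n+m}$ are mutually independent, and $\mathbb P(B_i=1\mid U_i,\pi_i)=\pi_i$.*

*(b) For every $j$, with $\Theta$ the $j$-th smallest of $U_{n+1},\dots,U_{n+m}$,*

$$\mathcal V\subseteq\mathcal V^*:=\{1/\pi_i:\ B_i=1,\ U_i<\Theta\}.$$

*(c) Under Assumption 2.2, $\mathcal V=\mathcal V^*$, and $\mathbb P(\pi_i<1/b)=\mathbb E[W_i\mathbf 1\{W_i>b\}]$ for $b\ge1$.*

*Proof.* Define a measure on $\mathbb R\times[1,\infty)$ by $\mu_i(C):=\mathbb E[V_i\mathbf 1\{(S_i,V_i)\in C\}]$. Its first marginal has distribution function $M_i(s)=\mathbb E[W_i\mathbf 1\{S_i\le s\}]\le F(s)$, and its total mass $c_i$ is at most one.

Draw independent uniforms $U_k$ and set $T_l:=F^{-1}(U_{n+l})$, where $F^{-1}(u):=\inf\{s:F(s)\ge u\}$. If $U_i<c_i$, set $S_i^*:=M_i^{-1}(U_i)$ and draw $1/\pi_i$ from the conditional law, under $\mu_i$, of the second coordinate given that the first equals $S_i^*$. Otherwise, set $\pi_i:=1$. Then draw $B_i\sim\mathrm{Bernoulli}(\pi_i)$. This gives (a).

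Call $i$ *retained* if $U_i<c_i$ and $B_i=1$. For measurable $C\subseteq\mathbb R\times[1,\infty)$,

$$\mathbb P\big(i\text{ retained},\ (S_i^*,1/\pi_i)\in C\big)=\int_Cv^{-1}\mu_i(ds,dv)=\mathbb P\big((S_i,V_i)\in C\big).$$

The retained pairs can therefore serve as the pairs $(S_i,V_i)$ with $V_i>0$.

If $i$ is retained and $S_i^*<T_{(j)}=F^{-1}(\Theta)$, then $U_i\le M_i(S_i^*)\le F(S_i^*)<\Theta$. This proves (b).

Under Assumption 2.2, we have $c_i=1$ and $M_i=F$, and $F^{-1}$ is strictly increasing. Hence $\mathcal V=\mathcal V^*$. Also, $\mathbb P(\pi_i<1/b)=\mu_i(\mathbb R\times(b,\infty))$, which proves (c). □

### B.2 Decoupling by Reservoir Sampling

**Lemma B.2.** *In the setting of Lemma B.1, there is a random vector $p\in(0,1]^n$, independent of $R\sim\rho$, such that, as multisets,*

$$\{\pi_i:U_i<\Theta\}\overset d=\{p_1,\dots,p_R\}.$$

*Moreover, for every $x$,*

$$\mathbb E\,\#\{l:p_l<x\}\le\frac{n+m}{n+j-1}\sum_{i\in[n]}\mathbb P(\pi_i<x). \tag{7}$$

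*Proof.* Let $O_1<\dots<O_{n+m}$ be the order statistics of the $U_k$. The ranks of the $U_k$ form a uniform permutation independent of $O$. Let $\Pi_i(\cdot\mid u)$ be the law of $\pi_i$ given $U_i=u$.

The number of $i\in[n]$ with $U_i<\Theta$ has law $\rho$. Given that it equals $r$, the variable $\Theta$ has rank $r+j$. By symmetry, the set

$$\{(i,\operatorname{rank}U_i):\ i\in[n],\ U_i<\Theta\}$$

is then a uniformly random matching of size $r$ between $[n]$ and $[r+j-1]$. We construct such matchings so that they are nested in $r$.

Define $a_1,\dots,a_n$ recursively. At step $r$, put $N:=r+j-1$. The set $[N]\setminus\{a_1,\dots,a_{r-1}\}$ consists of $N$ and $j-1$ other elements. Let $a_r=N$ with probability $r/N$, and let $a_r$ equal each of the other elements with probability $1/N$.

We claim that $\{a_1,\dots,a_r\}$ is a uniform $r$-subset of $[N]$, and we argue by induction. A subset containing $N$ arises from one predecessor, with transition probability $r/N$. A subset not containing $N$ arises from $r$ predecessors, each with transition probability $1/N$. In both cases its probability is

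$$\binom{N-1}{r-1}^{-1}\frac rN=\binom Nr^{-1}.$$

Let $\iota$ be a uniform permutation of $[n]$, with $\iota$, $a$ and $O$ independent. For every $r$, the set $\{(\iota_l,a_l):l\le r\}$ is a uniform matching of size $r$ between $[n]$ and $[r+j-1]$. Given $(\iota,a,O)$, draw $p_l\sim\Pi_{\iota_l}(\cdot\mid O_{a_l})$ independently. Take $R\sim\rho$ independent of all these variables. The two multisets in the statement then have the same size distribution and the same law given their size.

Taking $r=n$ shows that each $i\in[n]$ is matched to a uniform element of $[n+j-1]$. With $g_i(u):=\Pi_i((0,x)\mid u)$, the left side of equation 7 therefore equals

$$\frac1{n+j-1}\sum_{i\in[n]}\sum_{k\le n+j-1}\mathbb Eg_i(O_k).$$

Extending the inner sum to $k\le n+m$ turns it into $(n+m)\,\mathbb P(\pi_i<x)$. This proves equation 7. □

### B.3 Thinning Preserves Mixtures of Chains

For $p\in(0,1]^n$ and a permutation $\tau$ of $[n]$, define the *chain law* $\nu_{\tau,p}$ as the law of the set $\{\tau_1,\dots,\tau_L\}$, where

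$$L:=\max\Big\{l\in\{0,\dots,n\}:\ \sum_{k\le l}G(1/p_{\tau_k})\le R\Big\}.$$

**Lemma B.3.** *Fix $p\in(0,1]^n$. Let $B_l\sim\mathrm{Bernoulli}(p_l)$, $l\in[n]$, and $R\sim\rho$ be independent. The law of $\{l\le R:B_l=1\}$ is a convex combination of the chain laws $\nu_{\tau,p}$, with coefficients measurable in $p$.*

*Proof.* The set $\{1,\dots,R\}$ has law $\nu_{\mathrm{id},(1,\dots,1)}$. The set in the statement is obtained from it by thinning the elements $1,\dots,n$ one at a time. Thinning acts linearly on laws, so it suffices to prove the following claim.

*Claim.* Consider a chain law in which an element $u$ has parameter $1$. Keep $u$, when it is present, with probability $\pi\in(0,1]$. The result is a mixture of chain laws in which $u$ has parameter $\pi$ and the other parameters are unchanged.

*Notation.* List the other $n-1$ elements in their chain order. Let $g_1,\dots,g_{n-1}$ be their geometric variables, with success probabilities $\eta_1,\dots,\eta_{n-1}$. Suppose that $u$ comes after exactly $h$ of them. For $0\le l\le n-1$ and $x\in\mathbb Z$, put $H_l:=g_1+\dots+g_l$ and

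$$f_l(x):=\mathbb P(R-H_l=x),\qquad\bar F_l(x):=\mathbb P(R-H_l\ge x),\qquad Z_l:=\sum_{d\ge0}(1-\pi)^df_l(d).$$

Set $\bar F_n:=0$. Note that $f_l(0)\ge\rho(l)\,\mathbb P(H_l=l)>0$.

Every set considered below consists of the first $N$ other elements, together with $u$ if an indicator $I$ equals one. Its law is determined by the numbers $\mathbb P(N\ge l)$, $1\le l\le n-1$, and $\mathbb P(N=l,I=1)$, $0\le l\le n-1$.

*The thinned law.* After thinning, these numbers are

$$\mathbb P(N\ge l)=\bar F_l(0)-\mathbf 1\{l>h\}f_l(0),\qquad\mathbb P(N=l,I=1)=\mathbf 1\{l\ge h\}\,\pi\big[\bar F_l(1)-\bar F_{l+1}(1)\big]. \tag{8}$$

*The mixture.* Now give $u$ the variable $G:=G(1/\pi)$ and insert it after an independent random number $J\in\{0,\dots,n-1\}$ of the others. Write $\Lambda_l:=\mathbb P(J\le l)$. Then $N\ge l$ if and only if $H_l+G\mathbf 1\{J<l\}\le R$. Since $\mathbb P(0\le R-H_l<G)=Z_l$, we obtain

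$$\mathbb P(N\ge l)=\bar F_l(0)-\Lambda_{l-1}Z_l,\qquad\mathbb P(N=l,I=1)=\Lambda_l\,\mathbb E\big[\bar F_l(G)-\bar F_{l+1}(G)\big]. \tag{9}$$

We choose

$$\Lambda_l:=0\quad(l<h),\qquad\Lambda_l:=\frac{f_{l+1}(0)}{Z_{l+1}}\quad(h\le l\le n-2),\qquad\Lambda_{n-1}:=1.$$

*This is a distribution function.* Clearly $0\le\Lambda_l\le1$. Convolution preserves log-concavity of laws on $\mathbb Z$ (Keilson & Gerber, 1971), so each $f_l$ is log-concave. Hence $f_l(x+d)f_l(0)\le f_l(x)f_l(d)$ for $x,d\ge0$. Averaging over $x=g_{l+1}$ gives

$$f_{l+1}(d)f_l(0)\le f_{l+1}(0)f_l(d).$$

Thus $Z_l/f_l(0)$ is nonincreasing in $l$, and $\Lambda_l$ is nondecreasing.

*The two laws agree.* The first expressions in equations 8 and 9 coincide by the choice of $\Lambda$. The second expressions both vanish for $l<h$. For $h\le l\le n-2$, the geometric law gives

$$\bar F_l(x)-\bar F_{l+1}(x)=\sum_{d\ge0}(1-\eta_{l+1})^df_l(x+d)=\frac{f_{l+1}(x-1)}{\eta_{l+1}}.$$

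Since $\mathbb Ef_{l+1}(G-1)=\pi Z_{l+1}$, both second expressions equal $\pi f_{l+1}(0)/\eta_{l+1}$. Finally, $R-H_{n-1}\le1$, so $\mathbb E\bar F_{n-1}(G)=\pi\bar F_{n-1}(1)$. This settles $l=n-1$ and proves the claim.

The coefficients are given by explicit formulas, so they are measurable in $p$. □

### B.4 Proof of the Representation and of FCP Control - Theorems 4.1 and 4.2

*Proof.* By Lemma B.1(a), $\mathcal V^*$ is obtained from $\{\pi_i:U_i<\Theta\}$ by keeping each element $\pi$ independently with probability $\pi$ and taking reciprocals. Lemma B.2 therefore gives

$$\mathcal V^*\overset d=\{1/p_l:\ l\le R,\ B_l'=1\}, \tag{10}$$

where, given $p$, the variables $B_l'\sim\mathrm{Bernoulli}(p_l)$ and $R\sim\rho$ are independent.

Given $p$, draw $\tau$ according to the coefficients in Lemma B.3. Put $A_l:=1/p_{\tau_l}$, and draw $L$ as in the definition of $\nu_{\tau,p}$. Then

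$$\mathcal V^*\overset d=\{A_1,\dots,A_L\},\qquad\mathbb P(L\ge l\mid A)=k_l:=K(A_1,\dots,A_l).$$

Under Assumption 2.2, $\mathcal V=\mathcal V^*$. If moreover all $W_i\le b$, then $b\ge1$, and Lemma B.1(c) with equation 7 gives $A_l\le b$. This proves Theorem 4.1.

Now assume only Assumption 2.1. The sequence $k_l$ is nonincreasing, with $k_0=1$. Let $l^*$ be the first index with $k_{l^*}\le\delta$. Then

$$\mathbb P(k_L\le\delta\mid A)=\mathbb P(L\ge l^*\mid A)=k_{l^*}\le\delta, \tag{11}$$

and the left side is zero if there is no such index. Hence $\mathbb P(K(\mathcal V^*)\le\delta)\le\delta$. Since $\mathcal V\subseteq\mathcal V^*$, we have $K(\mathcal V)\ge K(\mathcal V^*)$. Equation 6 now gives Theorem 4.2. □

### B.5 Proof of Sharpness - Theorem 4.3

*Proof.* First consider a chain with all $A_l\le b$, and put $H_l:=\sum_{k\le l}G(A_k)$. Then

$$k_l-k_{l+1}=\mathbb P\big(H_l\le R<H_l+G(A_{l+1})\big)\le b\|\rho\|_\infty.$$

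If $l^*$ exists, it follows that $k_{l^*}>\delta-b\|\rho\|_\infty$. Otherwise, $\delta<k_n\le\rho(n)$. In both cases, the probability in equation 11 is at least $\delta-b\|\rho\|_\infty$.

In general, condition on $p$ in equation 10 and let $D:=\#\{l:p_l<1/b\}$. Form $p''$ by deleting these $D$ entries and appending $D$ ones. With independent $B''_l\sim\mathrm{Bernoulli}(p''_l)$, define

$$g(r):=\mathbb P\big(K(1/p''_l:l\le r,\ B''_l=1)\le\delta\big),\qquad r\le n.$$

This function is nondecreasing and vanishes for $r\le0$. Lemma B.3 and the first paragraph give $\mathbb Eg(R)\ge\delta-b\|\rho\|_\infty$.

The first $r$ entries of $p$ include the first $r-D$ entries of $p''$. The failure probability given $p$ is therefore at least $\mathbb Eg(R-D)$. Moreover,

$$\mathbb Eg(R)-\mathbb Eg(R-D)\le\|\rho\|_\infty\sum_{r=0}^n\big(g(r)-g(r-D)\big)\le D\|\rho\|_\infty.$$

Average over $p$, and bound $\mathbb ED$ by equation 7 and Lemma B.1(c). □

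### B.6 Proof of the Further Guarantees - Corollary 5.1 and Proposition 5.2

*Proof of Corollary 5.1.* Adding an element cannot decrease $\bar K$. Hence $\bar q<T_{(j)}$ implies $\bar K(V_i:S_i>T_{(j)})\le\delta$.

Apply Theorem 4.1 to the negated scores, with $m-j+1$ in place of $j$. The variable $R$ is then replaced by $n-R$. The positive $V_i$ with $S_i>T_{(j)}$ are thus distributed as $\{A_1,\dots,A_L\}$, where $A_l\le w_\infty$. For $l<n$,

$$\mathbb P(L\le l\mid A)=\mathbb P\Big(\sum_{k\le l+1}G(A_k)>n-R\ \Big|\ A\Big)\le\bar K(A_1,\dots,A_l),$$

because $G(v)$ is stochastically increasing in $v$. Also, $\bar K(A_1,\dots,A_n)=1$. Apply the display to the largest $l$ with $\bar K(A_1,\dots,A_l)\le\delta$. If there is no such $l$, the conditional failure probability is zero. □

*Proof of Proposition 5.2.* Use the construction of Lemma B.1. Condition on all $U_k$ and $\pi_i$, and order the calibration indices by $U_i$. The running product of the factors $(1+\theta B_i/\pi_i)/(1+\theta)$ is a nonnegative martingale with mean one. By Ville's inequality, it stays below $1/\delta_2$ with probability at least $1-\delta_2$.

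Let $R_j$ be the number of calibration uniforms below the $j$-th smallest test uniform. With probability at least $1-\delta_1$, we have $R_j\le r_j-1$ for all $j$. On both events, Lemma B.1(b) gives, for every $j$ and every $s<T_{(j)}$,

$$\sum_{i:S_i\le s}\log(1+\theta V_i)<(r_j-1)\log(1+\theta)+\log(1/\delta_2).$$

Hence $q_j\ge T_{(j)}$ for all $j$. □

### B.7 Proof of the Safety Margin - Theorem 6.1

*Proof.* Fix $x\in\mathbb R$. Put $u_n:=t+x/\sqrt n$ and $I_n:=\{i:F(S_i)\le u_n\}$. For large $n$, continuity of $F$ gives

$$F(\hat q)\le u_n\iff K(V_i:i\in I_n)\le\delta.$$

We have $\mathbb E[V\mathbf 1\{F(S)\le u\}]=u$ for $u\in(0,1)$, and $V(V-1)=W(W-1)_+$. Thus $V\mathbf 1\{F(S)\le u_n\}$ converges in $L^2$ to $V\mathbf 1\{F(S)\le t\}$, which has variance $\sigma^2$. Consequently,

$$\xi_n:=\frac1{\sqrt n}\Big(\sum_{i\in I_n}V_i-nu_n\Big)\Rightarrow\mathcal N(0,\sigma^2),\qquad\frac1n\sum_{i\in I_n}V_i(V_i-1)\xrightarrow{\mathbb P}\kappa.$$

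A geometric variable satisfies $\operatorname{Var}G(v)=v(v-1)$ and $\mathbb E|G(v)-v|^3\le Cv^3$, with $C$ universal. Since $\mathbb EV^2<\infty$, we have $\max_iV_i=o_{\mathbb P}(\sqrt n)$, and therefore $n^{-3/2}\sum_iV_i^3\to0$ in probability. By Lyapunov's theorem, or Chebyshev's inequality if $\kappa=0$, the conditional law of $n^{-1/2}\sum_{i\in I_n}(G(V_i)-V_i)$ converges in probability to $\mathcal N(0,\kappa)$.

Next, $R$ is $\mathrm{Binomial}(n,\Theta)$ given $\Theta\sim\mathrm{Beta}(j,m-j+1)$. Since $\sqrt n(\Theta-t)\Rightarrow\mathcal N(0,\gamma t(1-t))$, we have

$$(R-nt)/\sqrt n\Rightarrow\mathcal N\big(0,(1+\gamma)t(1-t)\big).$$

Convergence to a continuous CDF is uniform, so

$$K(V_i:i\in I_n)=\Phi\big(-(x+\xi_n)/\varsigma\big)+o_{\mathbb P}(1).$$

Hence $\mathbb P(F(\hat q)\le u_n)\to\Phi((x-z\varsigma)/\sigma)$, as claimed.

For $\bar q$, the event $F(\bar q)\le u_n$ is $\bar K(V_i:i\notin I_n)\le\delta$. The term $G(w_\infty)/\sqrt n$ is negligible. The same argument applies with $\xi_n:=n^{-1/2}\big(n(1-u_n)-\sum_{i\notin I_n}V_i\big)$. □

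### B.8 Proof of Optimality - Theorem 6.2

*Proof.* Let $P$ be the law of $(S,W)$. Put $Y:=W\mathbf 1\{F(S)\le t\}$, which has variance $\sigma^2$. Fix $b\ge1$ and $\theta\ge0$, and define

$$h:=\mathbb E(Y\wedge b)-Y\wedge b,\qquad s_b^2:=\operatorname{Var}(Y\wedge b),\qquad c_b:=\operatorname{Cov}(Y,Y\wedge b).$$

*A nearby model.* For large $n$, let $dP_n:=(1+\theta h/\sqrt n)\,dP$. Since $W\ge1$ whenever $Y>0$,

$$\mathbb E[Wh]=-\mathbb E[(W-1)(Y\wedge b)]\le0,$$

so $\mathbb E_{P_n}W\le1$. We restore the missing mass by setting $P_n':=(1-n^{-2})P_n+n^{-2}Q_n$. Under $Q_n$, the score has law $F$ conditioned on $\{F(S)>(1+t)/2\}$, and the weight is the constant that makes $\mathbb E_{P'_n}W=1$.

Take the test CDF $F_n(s):=\mathbb E_{P_n'}[W\mathbf 1\{S\le s\}]$. This model satisfies Assumptions 2.1 and 2.2. Since $\mathbb E[Yh]=-c_b$, for each fixed $x$ we have

$$\sup\big\{F_n(s):F(s)\le t+x/\sqrt n\big\}=t+\frac{x-\theta c_b+o(1)}{\sqrt n}. \tag{12}$$

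*Change of measure.* Samples of size $n$ from $P_n$ and $P_n'$ are within total variation $1/n$. Under $P$, the sample log-likelihood ratio of $P_n$ to $P$ converges to $\mathcal N(-\theta^2s_b^2/2,\theta^2s_b^2)$. The Neyman–Pearson lemma therefore gives

$$\liminf_n\mathbb P_{P_n'}\big(F(\tilde q_n)\le t+x/\sqrt n\big)\ge\Phi\Big(\frac{x-\mu}v-\theta s_b\Big).$$

By equation 12, the lower limit of the CDF of $\sqrt n(F_n(\tilde q_n)-t)$ under $P'_n$ is everywhere at least the CDF of $\mathcal N(\mu+\theta(vs_b-c_b),v^2)$.

*Conclusion.* In the nearby model, the failure probability is $\mathbb P(F_n(\tilde q_n)<\Theta)$, where $\Theta\sim\mathrm{Beta}(j,m-j+1)$ is independent of $\tilde q_n$. Validity thus implies

$$\delta\ge\Phi\left(-\frac{\mu+\theta(vs_b-c_b)}{\sqrt{v^2+\gamma t(1-t)}}\right)\qquad\text{for all }\theta\ge0.$$

Letting $\theta\to\infty$ gives $vs_b\ge c_b$. Letting $b\to\infty$ then gives $v\ge\sigma$. Finally, $\theta=0$ gives $\mu\ge z\sqrt{v^2+\gamma t(1-t)}\ge z\varsigma$. □

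## C FURTHER DISCUSSION AND ANALYSIS

**Relation to the Bayesian bootstrap.** Let $D\sim\mathrm{Dirichlet}(1,\dots,1)$ have $n+1$ coordinates, and let $\Theta\sim\mathrm{Beta}(j,m-j+1)$ be independent of $D$. For $l\le n$ and $v_1,\dots,v_l\ge1$,

$$K(v_1,\dots,v_l)=\mathbb P\Big(\sum_{k\le l}v_kD_k\le\Theta\Big). \tag{13}$$

To see this, let $E_k$ be the spacings of a unit Poisson process. Fix $u\in[0,1]$ and $\lambda>0$, and compute $\mathbb P(\sum_kv_kE_k\le\lambda u)$ in two ways.

- The variable $v_kE_k$ is distributed as a sum of $G(v_k)$ unit exponentials. The probability therefore equals $\mathbb P(\sum_kG(v_k)\le\mathrm{Poisson}(\lambda u))$, which is $\sum_{N\ge l}e^{-\lambda}\frac{\lambda^N}{N!}\mathbb P(\sum_kG(v_k)\le\mathrm{Binomial}(N,u))$.
- Since $v_k\ge1$, the event forces at least $l$ points into $[0,\lambda]$. Conditioning on their number gives $\sum_{N\ge l}e^{-\lambda}\frac{\lambda^N}{N!}\mathbb P(\sum_kv_kD_k^{(N)}\le u)$, where $D^{(N)}$ is Dirichlet with $N+1$ coordinates.

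Compare the coefficients at $N=n$ and average over $u=\Theta$. Theorem 4.2 thus says that this Bayesian-bootstrap predictive probability of failure is a valid frequentist error level.

**Why small weights are rounded.** The right side of equation 13 also makes sense for weights below one. Using it in equation 5 without rounding, however, would make Theorem 4.2 false.

Take $n=m=2$ and $j=1$, so that $\mathbb P(\Theta>u)=(1-u)^2$. Put $a=24/61$ and $b=52/61$. Let $S$ be uniform on $[0,1]$, with $W=b$ if $S\le\epsilon$ and $W=a$ otherwise. Let $F(s)=\mathbb E[W\mathbf 1\{S\le s\}]$ for $s\le1$, and place the remaining test mass above $1$. Assumption 2.1 holds.

The right side of equation 13 takes the same value at $\{b\}$ and at $\{a,a\}$, namely

$$\delta:=1-\tfrac23b+\tfrac16b^2=1-\tfrac43a+\tfrac12a^2,$$

and it takes a larger value at $\{a\}$. The unrounded rule therefore selects the smaller score if that score is at most $\epsilon$, and the larger score otherwise. Its failure probability is

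$$\phi(\epsilon)=\int_0^\epsilon2(1-u)(1-bu)^2\,du+\int_0^{1-\epsilon}2u(1-b\epsilon-au)^2\,du.$$

Here $\phi(0)=\delta$ and $\phi'(0)=4a-2a^2-2b+\tfrac43ab=24/3721>0$. The failure probability thus exceeds $\delta$ for small $\epsilon>0$.
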